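\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\mathsf{T}}

\title{Primary Rate Versus Secrecy in the Weak Gaussian Cognitive Interference Channel with Partial Channel States:\\
Exact Trade-offs and a Failure of Gaussian Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the trade-off between the primary rate and the secrecy of the cognitive message in the Gaussian cognitive interference channel under weak interference. The channel has two independent additive states, one known at the cognitive transmitter and one at the cognitive receiver. A new outer bound gives the exact trade-off among the sum rate, the cognitive rate and the equivocation. It also gives the whole capacity-equivocation region under an explicit condition, which holds at low cognitive power when both states and the cross gain to the primary receiver are nonzero. Gaussian binning, with time sharing, is optimal in these cases. We then prove that Gaussian coding is not optimal in general. On an explicit open set of channels, adding a binary auxiliary variable achieves perfect-secrecy rate pairs outside a region that contains the standard binning and superposition bounds with Gaussian variables. In one example, giving up $\delta$ of the secrecy capacity raises the primary rate by at least a constant times $\delta^{25/64}$, whereas these Gaussian schemes gain $O(\delta^{1/2})$. The whole region for general parameters remains open.
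\end{abstract}

\section{Introduction}

In the Cognitive Interference Channel (CIC), the cognitive transmitter knows the primary message. It can divide its power between its own message and assistance to the primary pair. For the Gaussian CIC under weak interference, coherent relaying together with dirty paper coding~\cite{Costa} achieves the capacity region~\cite{WVA,JV}.

Secrecy in the sense of Wyner~\cite{Wyner} was studied for the CIC by Liang et al.~\cite{Liang}. They found the capacity-equivocation region when the cognitive receiver decodes both messages. Gaussian codebooks are optimal there, as they are for multi-antenna broadcast channels with confidential messages~\cite{LLPS}.

Without secrecy, a state known noncausally at the cognitive transmitter was treated in~\cite{SSV,DL}. The weak-interference capacity region is again achieved with Gaussian variables~\cite{SSV}. With secrecy, such a state has two roles: it is interference to be precoded, and it is randomness that the eavesdropper lacks. For a single link this was studied in~\cite{MVL,CV,GCP}, and the secrecy capacity of the degraded Gaussian model was approximated within half a bit in~\cite{ELGS}.

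Bafghi, Seyfe, Mirmohseni and Aref~\cite{BSMA} combined these features in the CIC with Partial Channel State Information (CIC-PCSI). One state is known at the cognitive transmitter and another at its receiver. They evaluated binning and superposition schemes with Gaussian variables under weak interference, and pointed to a trade-off between the primary rate and the cognitive secrecy rate. This leaves two questions: what is the optimal trade-off, and do Gaussian variables achieve it?

In this paper we prove the following for their Gaussian model under weak interference.
\begin{itemize}
\item Gaussian binning achieves the optimal trade-off among the sum rate, the cognitive rate and the equivocation (Theorem~\ref{thm:sum}).
\item Under an explicit low-power condition, Gaussian binning with time sharing achieves the whole capacity-equivocation region (Theorem~\ref{thm:whole}).
\item On an explicit open set of channels, the secrecy capacity region is not contained in the Gaussian binning and superposition region of Definition~\ref{def:G} (Theorem~\ref{thm:non}). That region allows auxiliary vectors of any dimension and time sharing. On part of this set, the gain in primary rate near the secrecy capacity is of larger order than any Gaussian gain.
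\end{itemize}
The outer bound behind the first two results combines channel enhancement~\cite{WSS,LS} with the entropy power inequality. The third result perturbs a Gaussian scheme, an idea applied to other Gaussian networks by Abbe and Zheng~\cite{AZ}. Our perturbation leaves the distribution of the channel inputs unchanged and alters only an auxiliary variable.

Section~\ref{sec:model} gives the model and the coding scheme. Section~\ref{sec:gauss} contains the outer bound and the capacity results. Section~\ref{sec:non} treats the non-Gaussian layer, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Channel Model and Preliminaries}\label{sec:model}

\subsection{The Notation}
Logarithms are natural and $\mathcal C(x)=\frac12\log(1+x)$. We write $A\succeq B$ when $A-B$ is positive semidefinite. All Gaussian variables have zero mean.

\subsection{Channel Model}
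The Gaussian CIC-PCSI of~\cite{BSMA} is
\begin{equation}\label{eq:model}
\begin{aligned}
Y_1&=X_1+aX_2+S_1+S_2+Z_1,\\
Y_2&=bX_1+X_2+S_1+S_2+Z_2 .
\end{aligned}
\end{equation}
The variables $S_t\sim\mathcal N(0,K_t)$ and $Z_t\sim\mathcal N(0,1)$, $t=1,2$, are mutually independent and i.i.d.\ in time. The inputs satisfy $\frac1n\sum_i\E X_{t,i}^2\le P_t$. We assume $P_1,P_2,K_1>0$ and $K_2\ge0$, and we put
\[
N=1+K_2 .
\]
\emph{Weak interference} means $a^2\le N$, which includes $|a|\le1$. The gain $b$ is arbitrary.

\subsection{Definitions}
The messages $W_1,W_2$ are independent and uniform on sets of sizes $\lceil e^{nR_1}\rceil$ and $\lceil e^{nR_2}\rceil$. The primary input $X_1^n$ is a function of $W_1$. The cognitive input $X_2^n$ is a possibly randomized function of $(W_1,W_2,S_1^n)$. Receiver~1 decodes $W_1$ from $Y_1^n$, and receiver~2 decodes $W_2$ from $(Y_2^n,S_2^n)$.

\begin{definition}
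A \emph{rate triple} is a nonnegative triple $(R_1,R_2,R_e)$ with $R_e\le R_2$. It is achievable if some sequence of codes has vanishing error probabilities and
$\liminf_n\frac1nH(W_2|Y_1^n)\ge R_e$.
The capacity-equivocation region $\mathcal R$ is the closure of the set of achievable triples. The secrecy capacity region is
$\mathcal R_s=\{(R_1,R_2):(R_1,R_2,R_2)\in\mathcal R\}$.
\end{definition}

The encoders in~\cite{BSMA} are deterministic. This gives the same region, because the state in one extra idle channel use can serve as a random seed, at the cost of a bounded amount of leakage.

\subsection{Encoding Schemes}
Call a distribution of $(X_1,T,U,X_2,S_1)$ \emph{feasible} if $S_1\sim\mathcal N(0,K_1)$, $X_1$ is independent of $S_1$, and $\E X_t^2\le P_t$. These variables are always independent of $(S_2,Z_1,Z_2)$.

The first lemma combines two known steps. The primary message is precoded through $T$, as in~\cite{SSV}. The cognitive message is then binned against $(X_1,T,S_1)$ through $U$, as in~\cite{CV}.

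\begin{lemma}\label{lem:inner}
Fix a feasible distribution for which the quantities below are finite. Then $\mathcal R$ contains every rate triple with
\begin{align*}
R_1&\le I(X_1,T;Y_1)-I(T;S_1|X_1),\\
R_2&\le I(U;Y_2,S_2)-I(U;X_1,T,S_1),\\
R_e&\le I(U;Y_2,S_2)-I(U;X_1,T,Y_1).
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:inner}.
\end{proof}

Now let $(X_1,T,X_2,S_1)$ be feasible and jointly Gaussian. Let $(\tilde X,\tilde S)$ be $(X_2,S_1)$ minus its conditional mean given $(X_1,T)$, and put
\[
\tilde Y_1=a\tilde X+\tilde S+S_2+Z_1,\qquad \tilde Y_2=\tilde X+\tilde S+Z_2 .
\]

\begin{lemma}\label{lem:eval}
Suppose that $(\tilde X,\tilde S)$ has a nonsingular covariance. Let $\tilde U$ be a linear function of $(\tilde X,\tilde S)$ that is not a multiple of $\tilde S$, and put
\begin{gather*}
J_1=I(X_1,T;Y_1)-I(T;S_1|X_1),\\
J_2=h(\tilde U|\tilde S)-h(\tilde U|\tilde Y_2),\qquad
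J_e=h(\tilde U|\tilde Y_1)-h(\tilde U|\tilde Y_2).
\end{gather*}
Let $B$ be a finite-valued variable that is generated from $(\tilde X,\tilde S)$ and is independent of $\tilde S$. Then $\mathcal R$ contains every rate triple with
\[
R_1\le J_1+I(B;\tilde Y_1),\quad
R_2\le J_2-I(B;\tilde U|\tilde S),\quad
R_e\le J_e-I(B;\tilde U|\tilde Y_1).
\]
\end{lemma}
\begin{proof}
Write $\E[\tilde U|\tilde Y_2]=\xi\tilde Y_2$. The variable $Y_2-S_2-\tilde Y_2$ is a linear function of $(X_1,T)$. Apply Lemma~\ref{lem:inner} with $(T,B)$ in place of $T$ and with $U=\tilde U+\xi(Y_2-S_2-\tilde Y_2)$. Then
\[
h(U|Y_2,S_2)\le h(\tilde U-\xi\tilde Y_2)=h(\tilde U|\tilde Y_2).
\]
The remaining terms follow from the chain rule, since $(\tilde X,\tilde S,B)$ is independent of $(X_1,T)$.
\end{proof}

\section{Using Gaussian Binning}\label{sec:gauss}

\subsection{An inner bound}
Let $\rho_1^2+\rho_2^2\le1$ and $P'=(1-\rho_1^2-\rho_2^2)P_2$. Take independent $X_1\sim\mathcal N(0,P_1)$, $X'\sim\mathcal N(0,P')$ and $S_1$. For a real number $c$, set
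\[
X_2=\rho_1\sqrt{P_2/P_1}\,X_1+\rho_2\sqrt{P_2/K_1}\,S_1+X',\qquad
\tilde U=X'+cP'S_1/\sqrt{K_1}.
\]
Define
\begin{align*}
q_1&=\sqrt{K_1}+a\rho_2\sqrt{P_2},& \sigma_1^2&=N+a^2P'+q_1^2,& v_1&=1+P'\Big[c^2-\frac{(a+cq_1)^2}{\sigma_1^2}\Big],\\
q_2&=\sqrt{K_1}+\rho_2\sqrt{P_2},& \sigma_2^2&=1+P'+q_2^2,& v_2&=1+P'\Big[c^2-\frac{(1+cq_2)^2}{\sigma_2^2}\Big],
\end{align*}
and
\begin{equation}\label{eq:I}
I_1=\mathcal C\Big(\frac{(\sqrt{P_1}+a\rho_1\sqrt{P_2})^2}{\sigma_1^2}\Big),\qquad
I_2=\frac12\log\frac1{v_2},\qquad
I_e=\frac12\log\frac{v_1}{v_2}.
\end{equation}
Let $\mathcal R_{\rm in}$ be the set of rate triples with $R_1\le I_1$, $R_2\le I_2$ and $R_e\le I_e$ for some $(\rho_1,\rho_2,c)$.

\begin{corollary}[Achievable region]\label{cor:in}
$\mathcal R_{\rm in}\subseteq\mathcal R$.
\end{corollary}
\begin{proof}
Use Lemma~\ref{lem:eval} with constant $T$ and $B$. Here $\Var(\tilde U|\tilde S)=P'$ and $\Var(\tilde U|\tilde Y_t)=P'v_t$. If $P'=0$, use Lemma~\ref{lem:inner} with constant $T$ and $U$.
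\end{proof}

Minimizing over $c$ gives $v_2\ge1/(1+P')$, so $I_2\le\mathcal C(P')$. If $P'>0$, then $I_2\ge0$ forces $|c|\le\sigma_2+|q_2|$. We may therefore keep $c$ bounded, and $\mathcal R_{\rm in}$ is compact.

\subsection{An outer bound}

\begin{theorem}[Outer bound]\label{thm:outer}
Let $a^2\le N$. For every $(R_1,R_2,R_e)\in\mathcal R$ there are $(\rho_1,\rho_2,c)$ and $r\ge0$ such that
\begin{equation}\label{eq:outer}
R_1\le I_1+r,\qquad R_2\le I_2-r,\qquad R_e\le I_e .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:outer}.
\end{proof}

Thus, relative to Gaussian binning, a code can at most transfer rate one for one from the cognitive pair to the primary pair.

\begin{remark}
If $R_2=\mathcal C(P_2)$, then \eqref{eq:outer} forces $\rho_1=\rho_2=r=0$, and hence $R_1\le\mathcal C(P_1/(N+a^2P_2+K_1))$. The pair $(\mathcal C(P_1/N),\mathcal C(P_2))$ in \cite[Theorem~5]{BSMA} is therefore not achievable when $K_1>0$. No result of~\cite{BSMA} is used in our proofs.
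\end{remark}

\subsection{Capacity results}

\begin{theorem}[Sum rate, cognitive rate and equivocation]\label{thm:sum}
Let $a^2\le N$ and $x,y,z\ge0$. There is a triple in $\mathcal R$ with $R_1+R_2\ge x$, $R_2\ge y$ and $R_e\ge z$ if and only if
\[
x\le I_1+I_2,\qquad y\le I_2,\qquad z\le\min\{I_2,I_e\}
\]
for some $(\rho_1,\rho_2,c)$. In particular, if $0\le\mu\le\lambda_1$ and $\lambda_2\ge0$, then $\mu R_1+\lambda_1R_2+\lambda_2R_e$ has the same maximum over $\mathcal R$ as over $\mathcal R_{\rm in}$.
\end{theorem}
\begin{proof}
Necessity follows from \eqref{eq:outer} and $R_e\le R_2$. For sufficiency, apply Corollary~\ref{cor:in} to $(I_1,I_2,\min\{I_2,I_e\})$. The last claim follows by writing the objective as $\mu(R_1+R_2)+(\lambda_1-\mu)R_2+\lambda_2R_e$.
\end{proof}

When relaying is efficient enough, the transfer $r$ is never useful. Define
\begin{equation}\label{eq:kappa}
\kappa=1-\max_{\rho_1^2+\rho_2^2\le1}\frac{(1+P')^2\,\sigma_1^2}{(N+a^2P')\,\sigma_2^2}.
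\end{equation}

\begin{theorem}[The whole region]\label{thm:whole}
Let $a^2\le N$, and suppose that
\begin{equation}\label{eq:low}
\kappa\,|a|\sqrt{P_1/P_2}\ \ge\ N+\big(\sqrt{P_1+K_1}+|a|\sqrt{P_2}\big)^2 .
\end{equation}
Then $\mathcal R$ is the convex hull of $\mathcal R_{\rm in}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:whole}.
\end{proof}

\begin{remark}
As $P_2\to0$,
\[
\kappa\to\frac{K_1K_2}{(1+K_1)(1+K_2)}.
\]
Hence \eqref{eq:low} holds for all sufficiently small $P_2$ whenever $a\ne0$ and both states are present. Secrecy is a real constraint in this regime. If $K_1(N-2a)<a^2$ and $P_2$ is small, the unique maximizer of $I_2$ has $I_e<I_2$, so the largest secrecy rate is below $\mathcal C(P_2)$.
\end{remark}

\section{Using a Non-Gaussian Layer}\label{sec:non}

\subsection{The Gaussian benchmark}
One might expect that further Gaussian layers achieve $\mathcal R_s$ when \eqref{eq:low} fails. We test this against a deliberately large region.

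\begin{definition}\label{def:G}
Let $\mathcal G\subset\mathbb R^2$ be the closed convex hull of the pairs $(R_1,R_e)$ satisfying
\begin{equation}\label{eq:G}
\begin{aligned}
R_1&\le J_1=I(X_1,T;Y_1)-I(T;S_1|X_1),\\
R_e&\le J_e=I(U;Y_2,S_2|X_1,T)-I(U;Y_1|X_1,T)
\end{aligned}
\end{equation}
for some feasible jointly Gaussian $(X_1,T,U,X_2,S_1)$. The vectors $T$ and $U$ may have any dimension.
\end{definition}

For $U=\tilde U$, these are the quantities $J_1$ and $J_e$ of Lemma~\ref{lem:eval}. In \eqref{eq:G}, receiver~2 is given $(X_1,T)$ for free, and the binning constraint on the cognitive rate is omitted. Consequently $\mathcal G$ contains the pairs $(R_1,R_e)$ from every Gaussian evaluation of Lemma~\ref{lem:inner}. It also contains those from the superposition bound of \cite[Theorem~7]{BSMA}, whose variables $(T,U)$ and $V$ correspond to our $T$ and $U$.

\subsection{Rates beyond the benchmark}
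Let $0<a<1$. Let $\theta_-<\theta_+$ be the roots of the monic quadratic that takes the value $-1/P_2$ at $1$ and the value $-N/P_2$ at $a$. Thus $\theta_-<a<1<\theta_+$, and
\begin{equation}\label{eq:theta}
(\theta_+-1)(1-\theta_-)P_2=1,\qquad(\theta_+-a)(a-\theta_-)P_2=N .
\end{equation}
Put
\begin{gather*}
\theta_0=\frac a2+\frac N{2aP_2},\qquad d=2aP_2(\theta_0-\theta_-),\\
C_s=\frac12\log\frac{\theta_+-a}{\theta_+-1},\qquad
\zeta=\frac{\theta_++\theta_--2\theta_-^2\theta_+P_2/K_1}{\theta_+-\theta_-}.
\end{gather*}

\begin{theorem}[Gaussian coding is not optimal]\label{thm:non}
Let $0<a<1$, and suppose that
\begin{equation}\label{eq:cond}
\theta_-<\theta_0<\theta_+,\qquad K_1>\frac{\theta_+^2\theta_-^2P_2}{2a(\theta_+-\theta_0)}.
\end{equation}
Put $R_1^\circ=\mathcal C(P_1/(K_1+d))$. Then the following hold, with constants $k,k'>0$ that depend only on the channel.
\begin{enumerate}
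\item[(a)] The largest $R_2$ in $\mathcal R_s$ is $C_s$, and $(R_1^\circ,C_s)\in\mathcal R_s$. Every pair in $\mathcal G$ satisfies $R_e\le C_s$ and
\begin{equation}\label{eq:sqrt}
R_1\le R_1^\circ+k\sqrt{C_s-R_e}.
\end{equation}
\item[(b)] $\mathcal R_s\not\subseteq\mathcal G$. More precisely, for every sufficiently small $\mu>0$,
\[
\max_{\mathcal R_s}\,(\mu R_1+R_2)>\max_{\mathcal G}\,(\mu R_1+R_e).
\]
\item[(c)] If in addition $\zeta>1$, then for all sufficiently small $\delta>0$,
\[
\big(R_1^\circ+k'\delta^{1/\zeta^2},\ C_s-\delta\big)\in\mathcal R_s .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:non}.
\end{proof}

\begin{remark}
Condition \eqref{eq:cond} is open and involves neither $P_1$ nor $b$. For every $0<a<1$ and $K_2\ge0$, it holds for all sufficiently large $K_1$ if
\[
\frac N{a(2-a)}\le P_2\le\frac N{a^2},
\]
since then $a\le\theta_0\le1$. If \eqref{eq:cond} holds and $\zeta>\sqrt2$, the gain in (c) exceeds the bound in \eqref{eq:sqrt} by a factor that tends to infinity as $\delta\to0$.
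\end{remark}

\subsection{An example}
Take $a=2/3$, $P_2=9$, $K_1=14$ and $K_2=1/2$. Then
\[
\theta_-=\tfrac13,\quad\theta_0=\tfrac{11}{24},\quad\theta_+=\tfrac76,\quad
C_s=\tfrac12\log3,\quad\zeta=\tfrac85,
\]
and \eqref{eq:cond} holds. For every $P_1$ and $b$, a secrecy loss of $\delta$ buys a primary gain of at least $k'\delta^{25/64}$. Within $\mathcal G$ the gain is at most $k\delta^{1/2}$.

The scheme starts from the Gaussian choice that attains $C_s$, in which $D=S_1+X_2/3$ is independent of $X_2$. Let $D'$ be obtained from $D$ by changing the sign of $X_2-\E[X_2|S_1]$. The primary pair uses an additional auxiliary variable $B\in\{-1,1\}$ with
\[
\E[B|X_2,S_1]=\tfrac\epsilon2\,(\sin\omega D-\sin\omega D').
\]
By symmetry, $B$ is independent of $S_1$, so it incurs no binning penalty. The first sinusoid carries information to receiver~1 and, by itself, tells that receiver nothing more about the cognitive codeword. The leakage is due to the second sinusoid, which the noise damps faster as $\omega$ grows.

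\section{Conclusions}\label{sec:concl}
We studied the Gaussian CIC-PCSI under weak interference. Gaussian binning gives the exact trade-off among the sum rate, the cognitive rate and the equivocation. With time sharing it gives the whole capacity-equivocation region under~\eqref{eq:low}. For $0<a<1$ and under~\eqref{eq:cond}, the secrecy capacity region extends beyond the Gaussian benchmark. This happens although Gaussian variables are optimal for the same channel without secrecy~\cite{SSV}.

We have not determined the whole region in the latter case. In particular, Theorem~\ref{thm:non}(c) is an achievability statement, and we do not know whether its exponent is optimal.

\appendix

\section{Proof of Lemma~\ref{lem:inner}}\label{app:inner}
We use the soft-covering lemma~\cite{HV,Cuff}, which holds for general alphabets. Let $A^n$ be i.i.d., and draw $e^{nR}$ words $F^n(l)$ conditionally independently from $\prod_iP_{F|A}$. If $R>I(F;O|A)$, then the expected total variation between $e^{-nR}\sum_lP_{O^n|A^n,F^n(l)}$ and $P_{O^n|A^n}$ tends to zero. The likelihood encoders below follow~\cite{Cuff,GCP}.

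\textbf{Code-book generation.} By closure, we may assume that each positive rate is strictly below its bound. A decoding or secrecy condition that concerns a zero rate is dropped. Choose $R_1'$ and $R_2'$ with
\begin{gather*}
R_1'>I(T;S_1|X_1),\qquad R_1+R_1'<I(X_1,T;Y_1),\\
R_2'>I(U;X_1,T,S_1),\qquad R_2+R_2'<I(U;Y_2,S_2),\\
R_2'+R_2-R_e>I(U;X_1,T,Y_1).
\end{gather*}
The first code-book consists of i.i.d.\ words $X_1^n(w_1)$ and, for each of them, $e^{nR_1'}$ conditionally i.i.d.\ words $T^n(w_1,l_1)$. The second consists of $e^{nR_2'}$ i.i.d.\ words $U^n(w_2,l_2)$ for each $w_2$. Split $W_2=(W_s,W_p)$, where $W_s$ has rate $R_e$.

\textbf{Encoding.} Transmitter~1 sends $X_1^n(W_1)$. Transmitter~2 first draws $l_1$ with probability proportional to the likelihood of $S_1^n$ given $(X_1^n(W_1),T^n(W_1,l_1))$. It then draws $l_2$ with probability proportional to the likelihood of $(X_1^n,T^n,S_1^n)$ given $U^n(W_2,l_2)$. Finally it generates $X_2^n$ memorylessly from $P_{X_2|U,X_1,T,S_1}$.

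\textbf{Error analysis.} By soft covering, the joint law of the code-books and all variables changes by $o(1)$ in total variation if we instead take $l_1$ uniform and generate $S_1^n$ from $(X_1^n,T^n)$. Under this law, $(X_1^n,T^n,S_1^n)$ is i.i.d. Moreover, the first code-book and its indices depend on the other variables only through $(X_1^n,T^n)$.

A second application lets us take $l_2$ uniform and generate $(X_1^n,T^n,S_1^n)$ from $U^n$, with all other conditional laws unchanged. The selected words, the inputs and the outputs are now jointly i.i.d. The words belonging to an incorrect message are independent of the observation at the corresponding receiver. Threshold decoding therefore succeeds under the two upper bounds above.

\textbf{Equivocation.} For each value of $W_s$, the indices $(W_p,l_2)$ have rate $R_2'+R_2-R_e$. A third application of soft covering shows that $W_s$ is asymptotically independent, in total variation, of the second code-book and $(X_1^n,T^n,Y_1^n)$. By the conditional independence above, the first code-book can be added to this list. Since $W_s$ takes $e^{O(n)}$ values, its equivocation given $Y_1^n$ and the code-books is $nR_e-o(n)$.

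Finally, replace any input of energy above $n(P_t+\epsilon)$ by zero. This happens with vanishing probability. Append $O(\epsilon n)$ idle symbols to meet the power constraints, fix good code-books, and let $\epsilon\to0$. \qed

\section{Proof of Theorem~\ref{thm:outer}}\label{app:outer}

\subsection{Step I: Second moments and virtual receivers}
Fix a code of length $n$. Write $X_{2,i}=\gamma X_{1,i}+X_i$, with $\gamma$ chosen so that $\sum_i\E X_{1,i}X_i=0$. Define $\rho_1$ and $\rho_2$ by $a\rho_1\ge0$ and
\[
\rho_1^2P_2=\frac{\gamma^2}n\sum_i\E X_{1,i}^2,\qquad
\rho_2\sqrt{P_2K_1}=\frac1n\sum_i\E X_iS_{1,i}.
\]
With $V_i=(X_i,S_{1,i})^\T$, we have
\begin{equation}\label{eq:Sigma}
\frac1n\sum_i\E V_iV_i^\T\preceq\Sigma:=
\begin{pmatrix}(1-\rho_1^2)P_2&\rho_2\sqrt{P_2K_1}\\ \rho_2\sqrt{P_2K_1}&K_1\end{pmatrix}.
\end{equation}
In particular $\rho_1^2+\rho_2^2\le1$.

For a $2\times2$ matrix $\Gamma\succeq0$, let $Y_\Gamma^n$ be the observation of $(\Gamma^{1/2}V_i)_{i\le n}$ in independent standard Gaussian noise. By sufficiency, observing $HV_i$ in such noise is equivalent to $Y_\Gamma$ with $\Gamma=H^\T H$. In particular, a pair $(Y_\Gamma,Y_{\Gamma'})$ with independent noises is equivalent to $Y_{\Gamma+\Gamma'}$. Given $W_1$, the two actual receivers correspond to
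\[
\Gamma_1=\frac1N(a,1)^\T(a,1),\qquad\Gamma_2=(1,1)^\T(1,1).
\]
Put $\Gamma_0=(0,1)^\T(0,1)$, and define
\begin{gather*}
f(\Gamma)=\tfrac1nI(V^n;Y_\Gamma^n|W_1),\qquad g(\Gamma)=\tfrac1nI(V^n;Y_\Gamma^n|W_1,W_2),\\
\Delta(\Gamma)=\det(I+\Sigma\Gamma),\qquad\eta(\Gamma)=\tfrac12\log\Delta(\Gamma)-f(\Gamma).
\end{gather*}

\begin{lemma}\label{lem:mono}
The functions $g$, $f-g$ and $\eta$ are nondecreasing for the order $\succeq$, and they vanish at $0$. Moreover, for $s\ge0$,
\begin{equation}\label{eq:epi}
e^{2g(\Gamma+s\Gamma_0)}\ge e^{2g(\Gamma)}+sK_1 .
\end{equation}
\end{lemma}
\begin{proof}
For $g$ and for $f-g=\frac1nI(W_2;Y_\Gamma^n|W_1)$, monotonicity is data processing. For $\eta$, note that
\[
n\big[f(\Gamma+\Gamma')-f(\Gamma)\big]=h(Y_{\Gamma'}^n|Y_\Gamma^n,W_1)-n\log2\pi e .
\]
Subtract from each $Y_{\Gamma',i}$ the linear estimate from $Y_{\Gamma,i}$ that is optimal for the covariance $\Sigma$. By \eqref{eq:Sigma}, the average second-moment matrix of the error is at most its value for $V\sim\mathcal N(0,\Sigma)$. The maximum entropy bound then gives
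\[
f(\Gamma+\Gamma')-f(\Gamma)\le\frac12\log\frac{\Delta(\Gamma+\Gamma')}{\Delta(\Gamma)} .
\]

For \eqref{eq:epi}, let $\Omega=(Y_\Gamma^n,W_1,W_2)$. The state is independent of the messages, so
\[
h(S_1^n|\Omega)\ge\tfrac n2\log(2\pi eK_1)-ng(\Gamma).
\]
Let $Z^n$ be standard Gaussian and independent of all other variables. The conditional entropy power inequality gives
\[
e^{2[g(\Gamma+s\Gamma_0)-g(\Gamma)]}
=\frac{e^{\frac2nh(\sqrt sS_1^n+Z^n|\Omega)}}{2\pi e}
\ge1+s\,\frac{e^{\frac2nh(S_1^n|\Omega)}}{2\pi e}
\ge1+sK_1e^{-2g(\Gamma)} .\qedhere
\]
\end{proof}

Write $\Delta_t=\Delta(\Gamma_t)$ and $L_t=f(\Gamma_t)-g(\Gamma_t)$ for $t=1,2$, and let $r=\eta(\Gamma_1)\ge0$. We have $N\Delta_1=\sigma_1^2$ and $h(Y_1^n|W_1)=nf(\Gamma_1)+\frac n2\log2\pi eN$. The average power of $Y_1^n$ is at most $(\sqrt{P_1}+a\rho_1\sqrt{P_2})^2+\sigma_1^2$. Along a sequence of codes that achieves $(R_1,R_2,R_e)$, Fano's inequality therefore gives
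\begin{equation}\label{eq:fano}
R_1\le I_1+r+o(1),\qquad R_2\le L_2+o(1),\qquad R_e\le L_2-L_1+o(1).
\end{equation}
The last bound uses $H(W_2|Y_1^n)\le H(W_2|Y_1^n,W_1)+H(W_1|Y_1^n)$.

It suffices to find, for each code, a number $c$ such that
\begin{equation}\label{eq:goal}
I_2\ge L_2+r,\qquad I_e\ge L_2-L_1 .
\end{equation}
Indeed, $(\rho_1,\rho_2,c,r)$ then stays bounded. We can pass to a convergent subsequence in \eqref{eq:fano}, and in the same way to the closure of the achievable set.

If $\Sigma$ is singular, then $X_i$ is a fixed multiple of $S_{1,i}$. In that case $P'=L_1=L_2=r=0$, and $c=0$ works. From now on, let $\Sigma$ be nonsingular.

\subsection{Step II: An enhanced receiver}
Put $\Lambda_t=\Sigma^{-1}+\Gamma_t$ and $F_t=\Delta_te^{-2L_t}$ for $t=1,2$, and put $F_0=K_1e^{2r}$. We claim that for all $\beta,\nu\ge0$,
\begin{equation}\label{eq:dual}
\Lambda_2\succeq\beta\Lambda_1+\nu\Gamma_0\quad\Longrightarrow\quad F_2\ge\beta F_1+\nu F_0 .
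\end{equation}
Testing the hypothesis on the vector $(1,-1)^\T$ shows that $\beta\le1$. We may assume $\beta>0$, since such pairs are dense among those that satisfy the hypothesis.

Let $s=\nu/\beta$ and $\Lambda'=\Lambda_1+s\Gamma_0$. Choose an invertible matrix $H$ with
\[
\Lambda'=H^\T H,\qquad\Lambda_2=H^\T\operatorname{diag}(\ell_1,\ell_2)H,\qquad\ell_1\ge\ell_2 .
\]
The hypothesis gives $\ell_2\ge\beta$. Weak interference gives $(\Lambda_2)_{11}\ge(\Lambda')_{11}$, and hence $\ell_1\ge1$. Define
\[
\Gamma=H^\T\operatorname{diag}(\ell_1,\max\{\ell_2,1\})H-\Sigma^{-1}.
\]
Then $\Gamma\succeq\Gamma_2$, $\Gamma\succeq\Gamma_1+s\Gamma_0$ and $\Delta(\Gamma)\le\Delta_2/\beta$. Lemma~\ref{lem:mono} gives
\[
e^{2L_2}\le\frac{e^{2f(\Gamma)}}{e^{2g(\Gamma)}}
\le\frac{\Delta(\Gamma)e^{-2r}}{\Delta_1e^{-2r-2L_1}+sK_1}
\le\frac{\Delta_2}{\beta F_1+\nu F_0}.
\]
This proves \eqref{eq:dual}.

\subsection{Step III: Recovering the binning coefficient}
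Consider the semidefinite program
\[
\min\{\tr(\Lambda_2\Phi):\ \Phi\succeq0,\ \tr(\Lambda_1\Phi)\ge F_1,\ \tr(\Gamma_0\Phi)\ge F_0\}.
\]
It is strictly feasible, and its minimum is attained because $\Lambda_2$ is positive definite. By strong duality and \eqref{eq:dual}, the minimum is at most $F_2$.

There is a minimizer of rank one. To see this, choose a nonzero symmetric matrix $\Psi$ with $\tr(\Lambda_1\Psi)=\tr(\Gamma_0\Psi)=0$ and $\tr(\Lambda_2\Psi)\le0$. It is indefinite, because $\Lambda_1$ is positive definite. A minimizer of rank two can therefore be moved along $\Psi$ until it becomes singular.

We thus obtain $w=(w_1,w_2)^\T$ with
\begin{equation}\label{eq:w}
w_2^2\ge F_0,\qquad w^\T\Lambda_1w\ge F_1,\qquad w^\T\Lambda_2w\le F_2 .
\end{equation}
In the scheme of Corollary~\ref{cor:in}, the pair $(\tilde X,\tilde S)$ has covariance $\Sigma$. Since $w_2\ne0$, we can choose $c$ so that $\tilde U$ is proportional to $w_2\tilde X-w_1\tilde S$. The covariance of $(\tilde X,\tilde S)$ given $\tilde U$ is then $ww^\T/(w^\T\Sigma^{-1}w)$. Hence
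\[
e^{2I_2}=\frac{\Delta_2\,w_2^2}{K_1\,w^\T\Lambda_2w},\qquad
e^{2I_e}=\frac{\Delta_2\,w^\T\Lambda_1w}{\Delta_1\,w^\T\Lambda_2w}.
\]
Together with \eqref{eq:w}, this gives \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:whole}}\label{app:whole}
The convex hull of $\mathcal R_{\rm in}$ is achievable by time sharing. It is compact, and it contains every rate triple that is dominated by one of its points. It is therefore enough to compare the maxima of
\[
\Upsilon=\mu R_1+\lambda_1R_2+\lambda_2R_e
\]
for nonnegative weights. By scaling and continuity, we may assume $\lambda_1+\lambda_2=1$.

Take a triple in $\mathcal R$ and parameters as in \eqref{eq:outer}, with $a\rho_1\ge0$. Then $0\le r\le I_2$, $I_e\ge0$, and
\begin{equation}\label{eq:ups}
\Upsilon\le\mu(I_1+r)+\lambda_1(I_2-r)+\lambda_2\min\{I_e,I_2-r\}.
\end{equation}
Note that \eqref{eq:kappa} and \eqref{eq:low} imply $0<\kappa<1$.

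\textbf{The case $\mu\le\kappa$.} The right side of \eqref{eq:ups} is piecewise linear in $r$, and it decreases for $r\ge I_2-I_e$. Its maximum is therefore at $r=0$ or at $r=I_2-I_e>0$. The value at $r=0$ is attained in $\mathcal R_{\rm in}$. The other value is at most
\begin{equation}\label{eq:mix}
\mu I_1+\kappa I_2+(1-\kappa)I_e .
\end{equation}

Suppose then that $I_2>I_e$, that is, $v_1<1$. The number $c$ lies between the two roots $c_\pm$ of $v_1=1$. Put $M=\max_\pm1/v_2(c_\pm)$, so that $M\le1+P'$. As a function of $c$, the expression
\[
\kappa+(1-\kappa)v_1-Mv_2
\]
is nonpositive at $c_\pm$. It is a quadratic with leading coefficient
\[
P'\Big[(1-\kappa)\frac{N+a^2P'}{\sigma_1^2}-M\frac{1+P'}{\sigma_2^2}\Big],
\]
which is nonnegative by \eqref{eq:kappa}. It is thus nonpositive between the roots, and
\[
v_1^{1-\kappa}\le\kappa+(1-\kappa)v_1\le Mv_2 .
\]
This says that $0\le\kappa I_2+(1-\kappa)I_e\le\frac12\log M$. At one of the roots we have $I_2=I_e=\frac12\log M$. The resulting triple $(I_1,\frac12\log M,\frac12\log M)$ belongs to $\mathcal R_{\rm in}$, and its weighted sum is at least \eqref{eq:mix}.

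\textbf{The case $\mu>\kappa$.} Now \eqref{eq:ups} gives
\[
\Upsilon\le\mu(I_1+I_2/\kappa)\le\mu\big(I_1+P'/(2\kappa)\big).
\]
Keep $\rho_2$ fixed, and move all the power $P'$ into the relaying power $p=\rho_1^2P_2$. We have $2I_1=\log\Var Y_1-\log\sigma_1^2$. Along this path $\sigma_1^2$ does not increase, while
\[
\frac{d}{dp}\Var Y_1=|a|\sqrt{P_1/p}\ge|a|\sqrt{P_1/P_2}.
\]
Also, $\Var Y_1$ never exceeds the right side of \eqref{eq:low}. Therefore $dI_1/dp\ge1/(2\kappa)$, and $(I_1+P'/(2\kappa),0,0)\in\mathcal R_{\rm in}$. \qed

\section{Proof of Theorem~\ref{thm:non}}\label{app:non}

\subsection{Step I: The binary variable}

\begin{lemma}\label{lem:bit}
Let $(X,S)$ be Gaussian with a nonsingular covariance. Let $Y=aX+S+Z$, where $Z\sim\mathcal N(0,N)$ is independent of $(X,S)$, and let $U=S+\theta X$. Assume $a\ne0$ and $\theta\ne a$. Let $D_0$ be a nonzero linear function of $(X,S)$ with $\Cov(D_0,U|Y)=0$. Put
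\[
D_t=D_0+t(X-\E[X|S]),\qquad s_t=\Var(D_t|S),\qquad\psi(t)=\Var(D_t|U,Y)-s_t .
\]
Then $\psi(t)>\psi(0)$ for some $t$. Fix any such $t$, and put
\[
\bar s=\max\{s_0,s_t\},\qquad A=\bar s+\psi(0),\qquad A'=\bar s+\psi(t).
\]
For $0<\epsilon\le\frac12$ and all sufficiently large $\omega$, there is a binary variable $B$, generated from $(X,S)$ and independent of $S$, such that
\[
I(B;Y)\ge\frac{\epsilon^2}{20}e^{-A\omega^2},\qquad
I(B;U|Y)\le\epsilon^2e^{-A'\omega^2},\qquad
I(B;U|S)\le\epsilon^2 .
\]
\end{lemma}
\begin{proof}
By the choice of $D_0$, we have $\E[D_0|U,Y]=\E[D_0|Y]=\xi Y$ for some $\xi$. If $\xi$ were zero, $D_0$ would be uncorrelated with both $S+aX$ and $S+\theta X$. This is impossible, so $\xi\ne0$. With $X'=X-\E[X|S]$,
\[
\psi'(0)=2\E[(D_0-\xi Y)X']-2\E[D_0X']=-2\xi a\Var X'\ne0 .
\]
This proves the first claim.

Let $B\in\{-1,1\}$ have conditional mean $\epsilon\phi$ given $(X,S)$, where
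\[
\phi=\tfrac12e^{-(\bar s-s_0)\omega^2/2}\sin\omega D_0-\tfrac12e^{-(\bar s-s_t)\omega^2/2}\sin\omega D_t .
\]
This is possible because $|\phi|\le1$. For jointly Gaussian $D$ and $O$,
\begin{equation}\label{eq:sin}
\E[\sin\omega D\,|\,O]=e^{-\Var(D|O)\omega^2/2}\sin(\omega\E[D|O]).
\end{equation}
Since $\E[D_t|S]=\E[D_0|S]$, formula \eqref{eq:sin} gives $\E[\phi|S]=0$. Thus $B$ is uniform and independent of $S$. The same formula gives
\[
\E[\phi|U,Y]=\tfrac12e^{-A\omega^2/2}\sin(\omega\xi Y)+\varrho,
\qquad|\varrho|\le\tfrac12e^{-A'\omega^2/2}.
\]
The first term is a function of $Y$ alone, and $A'>A$. In the $L^2$ norm, as $\omega\to\infty$,
\begin{equation}\label{eq:norms}
\|\E[\phi|Y]\|^2=\big(\tfrac18+o(1)\big)e^{-A\omega^2},\qquad
\|\E[\phi|U,Y]-\E[\phi|Y]\|^2\le\tfrac14e^{-A'\omega^2}.
\end{equation}

For any $O$, we have $I(B;O)=\E\,\chi(\E[B|O])$, where $\chi(0)=\chi'(0)=0$ and $\chi''(m)=1/(1-m^2)$. For $|m|\le\frac12$, we have $1\le\chi''(m)\le\frac43$. Taylor's formula therefore gives
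\[
I(B;Y)\ge\tfrac12\epsilon^2\|\E[\phi|Y]\|^2
\]
and, for $O=Y$ or $O=S$,
\[
I(B;U|O)\le\tfrac23\epsilon^2\|\E[\phi|U,O]-\E[\phi|O]\|^2 .
\]
The three bounds now follow from \eqref{eq:norms} and $|\phi|\le1$.
\end{proof}

\subsection{Step II: The Gaussian point that attains $C_s$}
Take $T$ constant and $X_1\sim\mathcal N(0,P_1)$ independent of $(X_2,S_1)$. Let the latter pair have covariance
\[
\Sigma^\circ=\begin{pmatrix}P_2&-\theta_-P_2\\-\theta_-P_2&K_1\end{pmatrix}.
\]
The second condition in \eqref{eq:cond} is equivalent to
\begin{equation}\label{eq:slack}
\theta_+^2P_2\big(1-\theta_-^2P_2/K_1\big)>(\theta_+-a)^2P_2+N .
\end{equation}
In particular, $\Sigma^\circ$ is positive definite.

Put $U_\pm=\tilde S+\theta_\pm\tilde X$. By \eqref{eq:theta}, the difference $U_+-\tilde Y_t$ is uncorrelated with both $\tilde Y_t$ and $U_-$, for $t=1,2$. Therefore $\Cov(U_-,U_+|\tilde Y_1)=0$, and
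\begin{align*}
\Var(U_+|\tilde Y_1)&=(\theta_+-a)^2P_2+N=(\theta_+-a)(\theta_+-\theta_-)P_2,\\
\Var(U_+|\tilde Y_2)&=(\theta_+-1)^2P_2+1=(\theta_+-1)(\theta_+-\theta_-)P_2 .
\end{align*}
The left side of \eqref{eq:slack} is $\Var(U_+|\tilde S)$, and $\Var\tilde Y_1=K_1+d$. With $\tilde U=U_+$, we obtain
\begin{equation}\label{eq:base}
J_1=R_1^\circ,\qquad J_e=C_s,\qquad J_2>C_s .
\end{equation}
By Lemma~\ref{lem:eval}, $(R_1^\circ,C_s)\in\mathcal R_s$.

\subsection{Step III: Proof of (a)}
Consider any Gaussian choice in Definition~\ref{def:G}, and let $\Sigma$ be the covariance of $(\tilde X,\tilde S)$. Define $U_\pm$ as above. Let $\Gamma_1,\Gamma_2$ be as in Appendix~\ref{app:outer}, and put
\[
m_\pm=(\theta_\pm,1)^\T,\qquad
\tau_\pm=\frac{1-a}{P_2(\theta_+-\theta_-)(\theta_\pm-1)(\theta_\pm-a)}>0 .
\]
The third divided difference of $x\mapsto(x,1)^\T(x,1)$ at the points $\theta_-,a,1,\theta_+$ vanishes. By \eqref{eq:theta}, this says that
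\[
\Gamma_1+\tau_+m_+m_+^\T=\Gamma_2+\tau_-m_-m_-^\T .
\]
Let $O_\pm$ be the observation of $\sqrt{\tau_\pm}\,U_\pm$ in independent standard Gaussian noise. Then $(\tilde Y_1,O_+)$ and $(\tilde Y_2,O_-)$ are equivalent observations of $(\tilde X,\tilde S)$. Replacing $U$ by its residual given $(X_1,T)$, we get
\begin{equation}\label{eq:sato}
\begin{aligned}
J_e&=I(U;O_+|\tilde Y_1)-I(U;O_-|\tilde Y_2)\\
&=\mathcal C\big(\tau_+\Var(U_+|\tilde Y_1)\big)-I(U_+;O_+|\tilde Y_1,U)-I(U;O_-|\tilde Y_2).
\end{aligned}
\end{equation}
Regressing $U_+-\tilde Y_1$ on $\tilde Y_1$ gives
\begin{equation}\label{eq:var}
\Var(U_+|\tilde Y_1)=(\theta_+-a)^2\Sigma_{11}+N-
\frac{\big[(\theta_+-a)(a\Sigma_{11}+\Sigma_{12})-N\big]^2}{\Var\tilde Y_1}.
\end{equation}
Now $\Sigma_{11}\le P_2$, and $\mathcal C\big(\tau_+[(\theta_+-a)^2P_2+N]\big)=C_s$. Hence $\delta:=C_s-J_e\ge0$. In particular $I_e\le C_s$ for all $(\rho_1,\rho_2,c)$. By Theorem~\ref{thm:outer} and Step~II, $C_s$ is the largest secrecy rate.

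Since $\Var\tilde Y_1$ is bounded, \eqref{eq:sato} and \eqref{eq:var} also show that, as $\delta\to0$,
\begin{equation}\label{eq:near}
\Sigma_{11}=P_2-O(\delta),\qquad\Sigma_{12}=-\theta_-P_2+O(\sqrt\delta).
\end{equation}
All constants here depend only on the channel. The variance of $\E[X_2|X_1,T]$ is at most $P_2-\Sigma_{11}$. By the Cauchy--Schwarz inequality,
\[
\E X_1X_2=O(\sqrt\delta),\qquad\E X_2S_1=-\theta_-P_2+O(\sqrt\delta).
\]
Recall that $d=N+a^2P_2-2a\theta_-P_2$, which is positive by \eqref{eq:cond}. It follows that
\begin{equation}\label{eq:J1}
\begin{aligned}
J_1&=\frac12\log\frac{\Var Y_1}{K_1}+\frac12\log\frac{\Sigma_{22}}{\Var\tilde Y_1}\\
&\le\frac12\log\frac{P_1+K_1+d}{K_1}+\frac12\log\frac{\Sigma_{22}}{\Sigma_{22}+d}+O(\sqrt\delta).
\end{aligned}
\end{equation}
As $\Sigma_{22}\le K_1$, we obtain $J_1\le R_1^\circ+k\sqrt\delta$ for small $\delta$. The first line of \eqref{eq:J1} is bounded above, so the same bound holds for all $\delta$ after increasing $k$. The set defined by $R_e\le C_s$ and \eqref{eq:sqrt} is closed and convex. It therefore contains $\mathcal G$.

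\subsection{Step IV: Proof of (b)}
Let $\Sigma'$ be the covariance of $(\tilde X,\tilde S)$ given $U$. The pair $(J_1,J_e)$ depends only on $\Sigma$, $\Sigma'$ and the covariance of $(X_1,X_2,S_1)$. These matrices range over a compact set on which $\mu J_1+J_e$ is upper semicontinuous. Its maximum is thus attained, and it equals the maximum over $\mathcal G$.

For fixed $\Sigma$, the matrix $\Sigma'$ enters only through the ratio
\[
\frac{1+\tr(\Gamma_1\Sigma')}{1+\tr(\Gamma_2\Sigma')}.
\]
Write $\Sigma'=\Sigma^{1/2}\Pi\Sigma^{1/2}$ with $0\preceq\Pi\preceq I$. The ratio is linear-fractional in $\Pi$, so it is maximized at an extreme point, that is, at an orthogonal projection. We may thus take $U$ to be constant, or a scalar linear function of $(\tilde X,\tilde S)$, or that pair itself.

Choose such a maximizer for each $\mu>0$. Comparison with \eqref{eq:base} gives $\mu(J_1-R_1^\circ)\ge\delta\ge0$. Hence $J_1\ge R_1^\circ$, and $\delta\to0$ as $\mu\to0$. By \eqref{eq:near} and \eqref{eq:J1}, we then have $\Sigma\to\Sigma^\circ$.

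Consider any limit point of $\Pi$. Both subtracted terms in \eqref{eq:sato} vanish there. The first vanishes only if $U_+$ is a function of $U$. The second is positive if $U=(\tilde X,\tilde S)$. The limit therefore corresponds to $U=U_+$.

Consequently, for all small $\mu$, the maximizer has a nonsingular $\Sigma$ and $U=\tilde S+\theta\tilde X$ with $\theta$ close to $\theta_+$. In particular $\theta\notin\{0,a\}$. By continuity and \eqref{eq:base}, it also has $J_2>J_e>0$.

Apply Lemma~\ref{lem:bit} to $(\tilde X,\tilde S,\tilde Y_1)$, with $\epsilon^2\le J_2-J_e$. For large $\omega$, Lemma~\ref{lem:eval} gives
\begin{equation}\label{eq:point}
\Big(J_1+\frac{\epsilon^2}{20}e^{-A\omega^2},\ J_e-\epsilon^2e^{-A'\omega^2}\Big)\in\mathcal R_s .
\end{equation}
Since $A'>A\ge0$, the weighted sum at this point exceeds $\mu J_1+J_e$ once $\omega$ is large enough.

\subsection{Step V: Proof of (c)}
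Apply Lemma~\ref{lem:bit} at the point of Step~II, with $U=U_+$, $D_0=U_-$ and $t=-2\theta_-$. Here
\[
\tilde X-\E[\tilde X|\tilde S]=\tilde X+(\theta_-P_2/K_1)\tilde S,\qquad
s_t=(\theta_-+t)^2\Var(\tilde X|\tilde S)=s_0 .
\]
Substitute $\tilde S=U_+-\theta_+\tilde X$. Up to multiples of $U_+$, the variable $D_0$ equals $-(\theta_+-\theta_-)\tilde X$, and $D_t$ equals $-\zeta(\theta_+-\theta_-)\tilde X$. Therefore
\[
A=(\theta_+-\theta_-)^2\Var(\tilde X|U_+,\tilde Y_1)>0,\qquad A'=\zeta^2A>A .
\]
Fix $\epsilon$ with $\epsilon^2\le J_2-C_s$. Then \eqref{eq:point} holds with $J_1=R_1^\circ$ and $J_e=C_s$. For small $\delta>0$, choose $\omega$ so that $\epsilon^2e^{-A'\omega^2}=\delta$. The primary gain in \eqref{eq:point} is then $\frac{\epsilon^2}{20}(\delta/\epsilon^2)^{1/\zeta^2}$, which proves (c). \qed

\end{document}
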